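# Mean Aggregation Attains the Optimal Classification Error under Label Poisoning Attacks on Mixtures of Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label poisoning attacks, averaging the workers' gradients is known to give an order-optimal gradient norm on sufficiently heterogeneous data. A small gradient norm, however, does not imply accurate predictions. In this paper, we study the classification error itself. Suppose that a fraction $\delta$ of the workers is poisoned, and that the $K$ classes are linearly separable up to error $\mathrm{opt}$. The features of the regular workers follow an unknown mixture of $M$ log-concave distributions on $\mathbb R^d$, with no separation between components. We give an algorithm that accesses the data only through the mean aggregator and has error $O(\delta+\mathrm{opt}+\epsilon)$. Its running time is polynomial in $d$, $K$, $M$, $1/\epsilon$ and the logarithm of a scale parameter. The hidden constant is absolute, and the dependence on $\delta$ is optimal. Even for a single log-concave distribution, the best previous polynomial-time guarantee was $\tilde O(K\cdot\mathrm{opt})+\epsilon$.

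## 1 Introduction

In distributed learning, a server trains a model on data held by many workers, whose distributions can differ widely. Some workers may be unreliable. In the Byzantine model they send arbitrary messages, and the usual defense replaces averaging by a robust aggregator. Label poisoning is a weaker threat, in which a worker follows the protocol on wrongly labeled data.

Peng et al. (2024) showed that averaging can be the right response to this threat. On sufficiently heterogeneous data, it attains an order-optimal gradient norm. Their experiments measure classification accuracy, about which the gradient norm says little. In fact, softmax regression with the mean aggregator can misclassify every regular sample for arbitrarily small $\delta$ (Remark 7). This leaves the underlying question open. *What classification error can be guaranteed efficiently on poisoned heterogeneous data, and does averaging suffice to attain it?*

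Some assumption on the features is needed, since the problem is believed to be intractable otherwise (Daniely, 2016). The standard assumption is log-concavity, which heterogeneity destroys. If every worker has its own log-concave distribution, the pooled data form a mixture with as many components as workers. Such a mixture can have very heavy tails. Learning it first is not an option, because even Gaussian mixtures require $d^{\Omega(M)}$ statistical queries or comparable precision (Diakonikolas et al., 2017).

Our contributions are as follows.

**C1)** We attain error $O(\delta+\mathrm{opt}+\epsilon)$ in polynomial time on arbitrary mixtures of log-concave distributions. To our knowledge, this was not known for mixtures with many components even when $K=2$ and the components are Gaussian. For one log-concave distribution, it removes both the factor $K$ and the logarithms from the bound of Diakonikolas, Kane and Ma (2026).

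**C2)** The algorithm uses only the mean aggregator, and no algorithm improves its dependence on $\delta$ by more than a constant. Thus, in this model, averaging is order-optimal for classification at every level of heterogeneity.

**C3)** The main tool is a random reweighting that removes heavy tails from a mixture without identifying its components. We analyze it through the relative entropy between each component and its log-concave projection.

The result is theoretical. The absolute constants, including the exponent of the polynomial, are very large, and we report no experiments.

## 2 Related Works

Robust aggregation under heterogeneity is studied by Karimireddy et al. (2022) and Allouah et al. (2023). Peng et al. (2024, 2026) analyze averaging under label poisoning, with and without a server. These works bound optimization errors.

For two classes, Awasthi et al. (2017) attain error $O(\mathrm{opt})+\epsilon$ for halfspaces through the origin under an isotropic log-concave distribution, and Zheng (2026) treats affine halfspaces. Table 1 lists the known multiclass guarantees. The closest one is due to Diakonikolas, Kane and Ma (2026). Mixtures of log-concave distributions appear in Talwar (2020), Shen (2024), and Adhikari and Zeng (2026). These works need a margin that is large compared with the spread of the components. Our running time depends only on the logarithm of the inverse margin.

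Several of our ingredients have earlier sources.

- The outer loop is boosting with weights on pairs of labels (Freund and Schapire, 1997), kept bounded for noise tolerance (Kalai and Kanade, 2009). Diakonikolas, Iakovidis and Ma (2026) also reduce the problem to pairs of classes.
- Diakonikolas et al. (2024) split a conditioned Gaussian into well-behaved pieces before running a simple robust learner. Random mean-one reweighting is the idea of stochastic localization (Eldan, 2013).
- Charging progress to the entropy of a hidden variable is familiar from correlation rounding (Raghavendra and Tan, 2012).
- Our fourth-order tensors are the sum-of-squares relaxation used by Kothari et al. (2018), and our whitening step follows Dunagan and Vempala (2004).

We also rely on the recent variance bound of Letwin (2026) for quadratic forms of log-concave vectors.

## 3 Problem Formulation

There are $W$ workers, each with $J$ samples $(a,b)\in\mathbb R^d\times[K]$. A fixed unknown set $\mathcal R$ of $R$ workers is regular, and $\delta=1-R/W$. All regular samples are independent, and those of worker $w$ have law $\mathcal D_w$. The goal is a classifier $\hat b$ with small error

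$$\mathrm{err}(\hat b)=\Pr_{(a,b)\sim\mathcal D}[\hat b(a)\ne b],\qquad \mathcal D=\frac1R\sum_{w\in\mathcal R}\mathcal D_w.$$

**Definition 1 (Poisoning attacks).** Before training, an adversary who sees all samples changes the labels of the workers outside $\mathcal R$ arbitrarily. It may also change their features. All workers then follow the protocol.

A *query* is a function $\varphi(a,b)\in[-1,1]$. Each worker returns its local average of $\varphi$. The server keeps only the mean of these $W$ messages, rounded to a multiple of a precision $\tau$, which we denote by $\mathrm{Mean}(\varphi)$. Let

$$\mathcal Q=(1-\delta)\mathcal D+\delta\tilde{\mathcal D},$$

where $\tilde{\mathcal D}$ is the empirical distribution of the poisoned samples, and write $\mathcal Q[\varphi]=\int\varphi\,d\mathcal Q$. An answer is *accurate* if it is within $\tau$ of $\mathcal Q[\varphi]$.

Write $n=d+1$ and $z=(1,a)$. The algorithm takes $\epsilon\in(0,1)$ and two parameters $M,\Lambda\ge1$, which are explained in Section 4. With a sufficiently small absolute constant $c>0$, set

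$$X=\Big(\frac{nKM\log(3\Lambda)}{c\epsilon}\Big)^2,\qquad \ell=\lceil\log X\rceil,\qquad h=X^{-6},$$

$$T=\Big\lceil\frac{\ell}{c^2h}\Big\rceil,\qquad U=e^{hT/c},\qquad \gamma=\frac{c^2}{20UX^{3/2}},\qquad \tau=\frac{1}{UX^{C_1}}.$$

Here $C_1$ is a sufficiently large absolute constant. Note that $U\le X^{4/c^3}$. Running times count real arithmetic operations.

The server maintains class probabilities $p_1(a),\dots,p_K(a)$. For $k<k'$, define

$$y_{kk'}(a,b)=p_{k'}(a)\mathbf 1\{b=k\}-p_k(a)\mathbf 1\{b=k'\}.$$

> **Algorithm 1.** Start from $p_k\equiv1/K$, and repeat the following for $\lceil4\log K/(\epsilon\gamma^3)\rceil$ rounds.
>
> 1. Record $p$ and $\mathrm{Mean}(1-p_b(a))$.
> 2. For each pair $k<k'$, run Algorithm 2 on $y=y_{kk'}$. It returns candidates $f:\mathbb R^d\to[-1,1]$.
> 3. If $\mathrm{Mean}(yf)\ge2\gamma$ for some pair and candidate, take one such choice. Add $\frac\gamma2fp_kp_{k'}$ to $p_k$, and subtract the same function from $p_{k'}$.
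>
> Output $\hat b(a)=\arg\max_kp_k(a)$ for the $p$ with the smallest recorded value.

Algorithm 2 maintains a weight function $\omega(a)\ge0$. To *delete* a point is to set its weight to zero. We write

$$\mathbb E_\omega[\varphi]=\frac{\mathcal Q[\omega|y|\varphi]}{\mathcal Q[\omega|y|]},\qquad S=\mathbb E_\omega[zz^\top]+c\Lambda^{-2}I.$$

The following object is a tractable substitute for a heavy-tailed direction.

**Definition 2 (Probe).** A probe is a pair $(P,\Theta)$. The $n\times n$ matrix $P$ satisfies $P\succeq\frac cnI$ and $\operatorname{tr}P=1$. The fourth-order tensor $\Theta$ is fully symmetric, and is positive semidefinite with trace one as an $n^2\times n^2$ matrix. Put $|u|_P^2=u^\top Pu$ and $\|g\|_\Theta^4=\Theta(g,g,g,g)$. For $j\ge0$, let $\mu_j=c\,16^{-j}$, let $\beta_j=\frac23\,3^{-j}$, and let $g_j=g_j(u)$ be the minimizer in

$$\psi_j(u)=\min_g\Big\{\frac12|u-g|_P^2+\frac{\mu_j}4\|g\|_\Theta^4\Big\}.\tag{1}$$

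Problem (1) is strongly convex (Lemma 9). Matrix factorizations give a random unit vector $v$ with $\mathbb E[vv^\top]=P$. They also give a random symmetric matrix $A$ with $\|A\|_F=1$ and $\mathbb E[A\otimes A]=\Theta$. We multiply each of $v$ and $A$ by a uniform random sign.

> **Algorithm 2.** Start from $\omega=\mathbf 1\{\|z\|\le\Lambda\}$. If at any point $U\cdot\mathrm{Mean}(\omega|y|/U)<X^{-2}$ in Step 1 or 2, delete all points and stop. For $t=1,\dots,T$:
>
> 1. **Cap.** Delete the points with $\omega>U$.
> 2. **Whiten.** Delete some points, as in Appendix B.3, and find an invertible $L$. It satisfies $(1-2c)I\preceq LSL^\top\preceq(1+c)I$, and $u=Lz$ has $\|u\|^2\le X$ wherever $\omega>0$.
> 3. **Probe.** Find a probe such that, for every unit vector $e$,
> $$\sum_{j=0}^{\ell}\beta_j\,\mathbb E_\omega\Big[\frac12\langle e,u-g_j\rangle^2+\frac{\mu_j}4\langle e,g_j\rangle^4\Big]\le\mathbb E_\omega[\psi_0]+2c.\tag{2}$$
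> 4. **Propose.** Estimate $\chi=\mathbb E_\omega[\operatorname{sign}(y)u]$ within $c^3$, and normalize the estimate to a unit vector $\hat e$. Add the candidate $f^t=\omega\langle\hat e,u\rangle/(U\sqrt X)$.
> 5. **Reweight.** Make at most one of the following moves, where $\theta(s)=\log(\mathrm e+s)$.
>    - *Cut*, with probability $h\int_0^{\sqrt X}s\,\theta(s)^{-1}ds$. Draw $v$, and draw $s\in(0,\sqrt X]$ with density proportional to $s/\theta(s)$. Let $q=\mathrm e^{-3\theta(s)}$. Multiply $\omega$ by $\mathbf 1\{\langle v,u\rangle>s\}/q$ with probability $q$, and by $\mathbf 1\{\langle v,u\rangle\le s\}/(1-q)$ otherwise.
>    - *Tilt*, with probability $1/2$. Draw $A$, and draw $j$ uniformly from $\{0,\dots,\ell\}$. Multiply $\omega$ by $1+\phi$, where $\phi=\sqrt{2hc(\ell+1)\mu_j}\;g_j^\top Ag_j$.

At every point, the multiplier in Step 5 has conditional mean one. Lemma 9 shows that $|\phi|\le1/2$.

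## 4 Convergence Analysis

We call a distribution log-concave if it has a log-concave density on some affine subspace. Point masses are included. Let $\mathcal D_a$ be the feature marginal of $\mathcal D$.

**Assumption 1 (Log-concave envelope).** There are unknown log-concave distributions $\lambda_1,\dots,\lambda_M$ such that $\mathcal D_a\le\lambda_1+\dots+\lambda_M$ as measures.

**Assumption 2 (Approximate separability).** There are unit vectors $x_{kk'}=-x_{k'k}\in\mathbb R^n$ such that, with probability at least $1-\mathrm{opt}$ under $\mathcal D$,

$$\|z\|\le\Lambda\quad\text{and}\quad\langle x_{bk},z\rangle\ge1/\Lambda\ \text{ for all }k\ne b.\tag{3}$$

### 4.1 Justification of the Assumptions

Assumption 1 holds for every mixture of $M$ log-concave distributions. It also covers the usual models of heterogeneity.

- If one log-concave population is split among the $W$ workers in any way, for instance by class, then $M=2$ suffices when $\delta\le1/2$.
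- If each class at each worker has its own log-concave distribution, then $M=RK$ suffices.
- Conditioning each component on an arbitrary event of probability at least $\sigma$ multiplies $M$ by $\lceil1/\sigma\rceil$.

Assumption 2 is a mild form of comparison with the best linear classifier, because $\Lambda$ may be exponentially large.

**Lemma 3.** Suppose that each $\lambda_m$ has $\mathbb E\|a\|^2\le\kappa^2$ and covariance at least $\kappa^{-2}I$. Suppose that some classifier $\arg\max_k\langle x_k,z\rangle$ has error $\mathrm{OPT}$. Then Assumption 2 holds with $\mathrm{opt}=\mathrm{OPT}+\epsilon$ and $\Lambda=O(\kappa^2K^2M/\epsilon)$.

*Proof.* See Appendix A.2. ∎

### 4.2 Main Results

Let $\mathcal Q_0$ be the *bad* part of $\mathcal Q$. It consists of $\delta\tilde{\mathcal D}$ and the part of $(1-\delta)\mathcal D$ that violates (3), so its mass is at most $\delta+\mathrm{opt}$. Algorithm 2 finds a useful candidate whenever the bad part carries a small constant share of the weight.

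**Lemma 4.** Suppose that Assumptions 1 and 2 hold, and that all answers are accurate and independent of the server's future coins. Let $y=y_{kk'}$ and $\alpha=\mathcal Q[|y|]$. If $\alpha\ge\epsilon/K^2$ and $\mathcal Q_0[|y|]\le c^5\alpha$, then with probability at least $\gamma$ some candidate has $\mathcal Q[yf]\ge3\gamma$.

*Proof.* See Appendix C. ∎

The idea is as follows. A linear candidate fails only if the margin $\langle x_{kk'},z\rangle$ is heavy-tailed under the current weights. Compare each reweighted component with its closest log-concave distribution. If the components are much wider than these distributions, cuts reveal the component of a sample or bring the components closer to log-concavity. Otherwise, the heavy tails come from differences between components, and tilts reveal the component of a sample. Only $O(\log X)$ entropy is available for either kind of progress. Heavy tails therefore cannot persist, while the weights stay polynomially bounded.

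**Theorem 5.** There is an absolute constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold and $RJ\ge X^C$. Under any attack in Definition 1, with probability at least $1-2\epsilon$, Algorithm 1 returns a classifier with

$$\mathrm{err}(\hat b)\le C(\delta+\mathrm{opt}+\epsilon).$$

The number of queries, the server's running time, the workers' time per sample, and the time to evaluate $\hat b$ are all at most

$$X^C=\mathrm{poly}(d,K,M,\log\Lambda,1/\epsilon).$$

The algorithm needs no knowledge of $\delta$ or $\mathrm{opt}$.

*Proof.* See Appendix D. ∎

The standard two-instance argument, also used by Peng et al. (2024), gives a matching lower bound.

**Theorem 6.** Let $\delta\le1/2$. For every algorithm, efficient or not, there is an instance with $d=1$, $K=M=\Lambda=2$ and $\mathrm{opt}=0$ on which poisoning only the labels forces $\mathbb E[\mathrm{err}(\hat b)]\ge\frac{\delta}{2(1-\delta)}$.

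*Proof.* See Appendix E. ∎

Table 1 compares these results with earlier ones. It uses Lemma 3, and $\eta$ denotes the total noise level, which is $\delta+\mathrm{OPT}$ in our model.

| Result | Features | Error, up to $\epsilon$ | Time |
|---|---|---|---|
| Diakonikolas et al. (2025) | One Gaussian | $O(\eta)$ | $\mathrm{poly}(d)\,2^{\mathrm{poly}(K/\epsilon)}$ |
| Diakonikolas, Iakovidis and Ma (2026) | One Gaussian | $\tilde O(K^{3/2}\sqrt\eta)$ | Polynomial |
| Diakonikolas, Kane and Ma (2026) | One log-concave | $\tilde O(K\eta)$ | Polynomial |
| Diakonikolas, Kane and Ma (2026) | One log-concave | $O(K\eta)$ | Quasi-polynomial |
| **Theorem 5** | **Mixture of $M$ log-concave** | $O(\eta)$ | **Polynomial, also in $M$** |
| Theorem 6 | Two point masses | $\Omega(\eta)$ | Any |

Table 1: Guarantees for multiclass linear classification with corrupted labels.

**Remark 7.** Averaging the gradients of softmax regression does not suffice. Take $d=1$ and $0<r<\delta$. Let the regular workers hold $(r,1)$ and $(-r,2)$ in equal numbers, and let the poisoned workers hold $(1,2)$ and $(-1,1)$ in equal numbers. By symmetry, the pooled logistic loss for class 1 is minimized with zero intercept. Its derivative at slope zero is $(\delta-(1-\delta)r)/2>0$. The optimal slope is therefore negative, and every regular sample is misclassified. Theorem 5 covers this example with $M=2$ and $\Lambda=2/r$. The classifier it returns is in general not linear.

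**Remark 8.** Definition 1 fixes the poisoned data before training. If the server may collect the raw data once and run Algorithm 1 itself, then Theorem 5 also holds against Byzantine workers, who can then only submit a false dataset.

## 5 Conclusions

On mixtures of log-concave data, the mean aggregator suffices to attain the optimal order of classification error under poisoning in polynomial time. Heterogeneity and the number of classes affect the computational cost and the sample size, but not the approximation factor. Finding a version with a practical running time remains open.

## Appendix A. Log-Concave Distributions

In all appendices, $O(\cdot)$ hides absolute constants that do not depend on $c$.

### A.1 Known Facts

**(F1)** Affine images and halfspace restrictions of log-concave distributions are log-concave. Let $Y$ be real and log-concave with $\mathbb EY^2=\sigma^2>0$. Then $\Pr[|Y|>s]\le\mathrm e^{1-s/\sigma}$ (Lovász and Vempala, 2007), and $\Pr[|Y|\le s\sigma]=O(s)$ (Carbery and Wright, 2001).

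**(F2)** If $Y$ is isotropic and log-concave and $A$ is symmetric, then $\operatorname{Var}(Y^\top AY)=O(\|A\|_F^2)$ (Letwin, 2026). This also follows from the dimension-free Poincaré inequality of Bizeul et al. (2026, Theorem 1.1).

**(F3)** Let $\xi$ be a distribution with bounded density and bounded support on an affine subspace. Among the log-concave densities on that subspace, $\mathrm{KL}(\xi\|\cdot)$ has a unique minimizer $\tilde\xi$, called the *log-concave projection*. It satisfies $\int\varphi\,d\tilde\xi\le\int\varphi\,d\xi$ for all convex $\varphi$ (Dümbgen et al., 2011). By Strassen (1965), there is then a coupling of $a\sim\xi$ and $\tilde a\sim\tilde\xi$ with $\mathbb E[a\mid\tilde a]=\tilde a$.

### A.2 Proof of Lemma 3

Break ties toward the smaller index. For $k<k'$, let $x_{kk'}$ be $x_k-x_{k'}$ normalized, or $(1,0,\dots,0)$ if this difference vanishes. A correctly classified sample has $\langle x_{bk},z\rangle\ge0$ for all $k\ne b$.

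If $\lambda_m$ has mean $\bar a$ and covariance $\Sigma$, then $\mathbb E[zz^\top]=FF^\top$ with

$$F=\begin{pmatrix}1&0\\ \bar a&\Sigma^{1/2}\end{pmatrix},\qquad\|F^{-1}\|\le3\kappa^2.$$

By (F1), $\lambda_m\{|\langle x_{kk'},z\rangle|<1/\Lambda\}=O(\kappa^2/\Lambda)$. Also, $\lambda_m\{\|z\|>\Lambda\}\le2\kappa^2/\Lambda^2$. Summing over components and pairs completes the proof. ∎

## Appendix B. Analysis of Probes

### B.1 Basic Properties

For a symmetric matrix $\Sigma$, put $N(\Sigma)=\mathbb E_A\langle A,\Sigma\rangle^2$.

**Lemma 9.** Every probe has the following properties.

1. If $0\preceq\Sigma\preceq sI$, then $N(\Sigma)\le s^2$.
2. The function $\|g\|_\Theta^4$ is convex, and $|\Theta(g,g,g,g')|\le\|g\|_\Theta^3\|g'\|_\Theta$.
3. Every log-concave vector $Y$ has $\mathbb E\|Y\|_\Theta^4=O(N(\mathbb E[YY^\top]))$.
4. For every $u$, we have $|g_j|_P^2\le|u|_P^2-2\psi_j$ and $\sum_{j=0}^\ell\mu_j\|g_j\|_\Theta^4\le3|u|_P^2$.
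5. If $\|u\|^2\le X$, then $|u-g_\ell|_P^2\le c$, $\|g_j\|\le X$ and $|\phi|\le1/2$.

*Proof.* Full symmetry of $\Theta$ gives

$$N(\Sigma)=\mathbb E_A\operatorname{tr}(A\Sigma A\Sigma),\qquad\mathbb E_A(g^\top Ag')^2=\mathbb E_A[(g^\top Ag)(g'^\top Ag')].\tag{4}$$

The first identity proves Part 1.

The second derivative of $\|g\|_\Theta^4$ along $g'$ is $12\,\mathbb E_A(g^\top Ag')^2\ge0$. Moreover, $\Theta(g,g,g,g')=\mathbb E_A[(g^\top Ag)(g^\top Ag')]$. Two applications of Cauchy–Schwarz and the second identity in (4) prove Part 2.

For Part 3, let $Y$ have mean $\bar Y$ and covariance $\Sigma_0$, and put $\Sigma=\Sigma_0+\bar Y\bar Y^\top$. By (F2),

$$\operatorname{Var}(Y^\top AY)\le8\bar Y^\top A\Sigma_0A\bar Y+O(\operatorname{tr}(A\Sigma_0A\Sigma_0))=O(\operatorname{tr}(A\Sigma A\Sigma)).$$

Add the squared mean $\langle A,\Sigma\rangle^2$, average over $A$, and use (4).

The optimality condition for (1) is

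$$(u-g_j)^\top Pg'=\mu_j\Theta(g_j,g_j,g_j,g')\quad\text{for all }g'.\tag{5}$$

Taking $g'=g_j$ yields $2\psi_j=|u|_P^2-|g_j|_P^2-\frac32\mu_j\|g_j\|_\Theta^4$. Using $g_j$ as a trial point at scale $j+1$ yields $\psi_j-\psi_{j+1}\ge\frac{15}{64}\mu_j\|g_j\|_\Theta^4$. Since $0\le\psi_j\le\frac12|u|_P^2$, Part 4 follows.

Finally, $|u-g_\ell|_P^2\le2\psi_\ell\le\mu_\ell\|u\|^4\le c$, and $\|g_j\|^2\le\frac nc|u|_P^2\le X^2$. Hence $|\phi|\le c\sqrt{2h(\ell+1)}\,X^2\le1/2$. ∎

### B.2 The Key Inequality

The next lemma says that the variance of a log-concave projection is either captured by $g_0$ or visible in the mean of a tilt.

**Lemma 10.** Let $u$ and $\tilde u$ be random vectors such that $\|u\|^2\le X$, $\tilde u$ is log-concave, and $\mathbb E[u\mid\tilde u]=\tilde u$. With $g_j=g_j(u)$,

$$\mathbb E|\tilde u|_P^2\le2\,\mathbb E|g_0|_P^2+2c+O(1)\big(\mathbb E|u|_P^2\big)^{3/4}\Big(\sum_{j=0}^\ell\mu_jN(\mathbb E[g_jg_j^\top])\Big)^{1/4}.$$

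*Proof.* For random vectors, put $[g,g']=\mathbb E[g^\top Pg']$. Let $\Pi$ project each coordinate orthogonally in $L^2$ onto the span of the coordinates of $\tilde u$. Then $\Pi$ is self-adjoint for $[\cdot,\cdot]$, and $\Pi u=\tilde u$.

The vector $\tilde g_j=\Pi g_j$ is a linear image of $\tilde u$, so it is log-concave. Also, $\mathbb E[\tilde g_j\tilde g_j^\top]\preceq\mathbb E[g_jg_j^\top]$. By (4), $N$ is monotone on positive semidefinite matrices. Lemma 9(3) therefore gives

$$\mathbb E\|\tilde g_j\|_\Theta^4=O\big(N(\mathbb E[g_jg_j^\top])\big).\tag{6}$$

For all $i,j$, we have $[u-g_j,\tilde g_i]=[\tilde u,g_i]-[\tilde g_j,\tilde g_i]$. The last term is symmetric in $i$ and $j$. Since $[\tilde u,u]=[\tilde u,\tilde u]$, telescoping gives

$$[\tilde u,\tilde u]=[\tilde u,g_0]+[\tilde u,u-g_\ell]+\sum_{j=1}^\ell\big([u-g_{j-1},\tilde g_j]-[u-g_j,\tilde g_{j-1}]\big).\tag{7}$$

By Lemma 9(5), the first two terms on the right sum to at most $\frac12[\tilde u,\tilde u]+[g_0,g_0]+c$.

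If $|i-j|=1$, then $\mu_j\le16\mu_i$. So (5), Lemma 9(2) and Hölder's inequality give

$$|[u-g_j,\tilde g_i]|\le2\big(\mu_j\mathbb E\|g_j\|_\Theta^4\big)^{3/4}\big(\mu_i\mathbb E\|\tilde g_i\|_\Theta^4\big)^{1/4}.$$

Substitute this into (7) and apply Hölder's inequality to the sum. Lemma 9(4) and (6) complete the proof. ∎

### B.3 Implementation of Steps 2 and 3

Assume that the answers are accurate. Until Algorithm 2 stops, $\mathcal Q[\omega|y|]\ge X^{-2}/2$. By the choice of $\tau$, two queries then estimate $\mathbb E_\omega[\varphi]$ to any required accuracy $X^{-O(1)}$ when $|\varphi|\le X^{O(1)}$ on the support of $\omega$.

**Whitening.** Start from $L=I/(2\Lambda)$ and repeat the following.

1. Delete the points with $\|Lz\|^2>X$.
2. For the new $S$, compute $\hat S$ with $LSL^\top\preceq\hat S\preceq LSL^\top+I/X$.
3. If $\hat S\succeq(1-c)I$, return $L$. Otherwise, replace $L$ by $\hat S^{-1/2}L$.

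Before each deletion, $LSL^\top\preceq I$. Thus every deleted point satisfies

$$z^\top S^{-1}z>X,\tag{8}$$

and at most a fraction $n/X$ of the weight is deleted. It follows that $\hat S\preceq(1+3n/X)I$, so the returned $L$ has the required properties.

If the loop continues, then $\det\hat S\le(1-c)\mathrm e^{3n^2/X}\le1-c/2$. Hence $|\det L|$ grows by a factor of at least $1+c/4$. Since $\|L\|\le\Lambda/\sqrt c$ throughout, there are $X^{O(1)}$ repetitions.

**Probing.** Maximize

$$F(P,\Theta)=\sum_{j=0}^\ell\beta_j\mathbb E_\omega[\psi_j]$$

over the compact convex set of probes. Each $\psi_j$ is a minimum of linear functions of the probe, so $F$ is concave. Its gradient is

$$\nabla F=\sum_{j=0}^\ell\beta_j\,\mathbb E_\omega\Big[\Big(\tfrac12(u-g_j)^{\otimes2},\ \tfrac{\mu_j}4g_j^{\otimes4}\Big)\Big].$$

Problem (1) is $\frac cn$-strongly convex and $\|g_j\|\le X$. Hence $g_j$ and $\nabla F$ are $X^{O(1)}$-Lipschitz in the probe. Linear optimization over probes is a semidefinite program. The Frank–Wolfe method with approximate subproblems (Jaggi, 2013, Theorem 2) therefore finds a probe with duality gap at most $c$ in $X^{O(1)}$ iterations.

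Since $\langle\nabla F,(P,\Theta)\rangle=F$, every probe $(P',\Theta')$ then satisfies

$$\langle\nabla F,(P',\Theta')\rangle\le F+c\le\mathbb E_\omega[\psi_0]+c.$$

Take $P'=(1-c)ee^\top+\frac cnI$ and $\Theta'=e^{\otimes4}$. Because $\mathbb E_\omega[\psi_0]\le(1+c)/2$, this gives (2).

A fixed deterministic routine computes $g_j(u)$ to a sufficiently small accuracy $X^{-O(1)}$. A tilt has mean one even with an approximate $g_j$. The approximation changes the second moments used in Appendix C by at most $c^2h$ per unit mass, which the error terms absorb. We suppress it in the notation.

## Appendix C. Proof of Lemma 4

### C.1 Notation

Split $\mathcal Q-\mathcal Q_0$ into $\mathcal Q_1+\dots+\mathcal Q_M$ in the proportions $d\lambda_m/d(\sum_{m'}\lambda_{m'})$. By Assumption 1, the feature marginal of $\mathcal Q_m$ is at most $\lambda_m$. For the current weight function and $0\le m\le M$, define

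$$\nu_m=\frac{\omega|y|}{\alpha}\mathcal Q_m,\qquad\nu=\sum_{m=0}^M\nu_m.$$

Let $\pi_m$ and $\pi$ be their masses. Initially $\pi\le1$, $\pi_0\le c^5$ and $\pi-\pi_0\ge1-c^5$. Step 5 preserves each measure in expectation, and deletions only decrease it. Note also that $\alpha\ge1/X$.

For $m\ge1$ with $\pi_m>0$, let $\xi_m$ be the feature marginal of $\nu_m/\pi_m$. It has bounded support and is at most a constant times $\lambda_m$. So (F3) gives its log-concave projection $\tilde\xi_m$.

After Step 3 of each iteration, put $\tilde u=L(1,\tilde a)$ and define

$$V=\int|u|_P^2\,d\nu,\qquad V_0=\int|u|_P^2\,d\nu_0,\qquad G=\int|g_0|_P^2\,d\nu,$$

$$Z=\sum_{m\ge1}\pi_m\mathbb E_{\tilde a\sim\tilde\xi_m}|\tilde u|_P^2,\qquad B=\sum_{m\ge1}\pi_m\sum_{j=0}^\ell\mu_jN\big(\mathbb E_{\xi_m}[g_jg_j^\top]\big).$$

After the algorithm stops, all these quantities and all candidates are zero. In this appendix, a bar denotes the expectation averaged over $t=1,\dots,T$. In particular, $\bar\pi\le1$ and $\bar V\le1+c$. We set $\phi=0$ when no tilt is made, and we use

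$$\frac{s^2}2\le\frac{(1+s)\log(1+s)+(1-s)\log(1-s)}2\le s^2\qquad(|s|\le1).\tag{9}$$

### C.2 Little Mass Is Deleted

**Capping.** Let $Y$ be the multiplier applied to a point in Step 5. Consider $\mathbb E[Y\log Y]$ given the past.

- The branch $\langle v,u\rangle>s$ of a cut contributes exactly
$$h\,\mathbb E_v\int_0^{\sqrt X}3s\,\mathbf 1\{\langle v,u\rangle>s\}\,ds=\tfrac34h|u|_P^2.$$
- The other branch contributes between $0$ and $h\int_0^\infty2s(\mathrm e+s)^{-3}ds\le h$.
- By (9) and Lemma 9(4), tilts contribute between $0$ and $\mathbb E\phi^2\le3hc|u|_P^2$.

Therefore

$$\tfrac34h|u|_P^2\le\mathbb E[Y\log Y]\le h(1+|u|_P^2).\tag{10}$$

Let $r(a)$ be the final weight of $a$, or its weight just before deletion if it is deleted. It is the final value of a nonnegative martingale that starts at one. Moreover, $r\le U(\mathrm e+\sqrt X)^3\le U^2$. The expectation of $r\log r$ is the sum over iterations of $\mathbb E[\omega Y\log Y]$.

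Integrate against the initial measure $\nu$. The upper bound in (10) gives $\int\mathbb E[r\log r]\,d\nu\le3hT$. Since $r\log r\ge-1$, the expected mass deleted by capping is at most $(3hT+1)/\log U=O(c)$.

Integrate instead against the initial measure $\nu_0$. The lower bound in (10) gives $\frac34hT\,\bar V_0\le2c^5\log U$. Hence

$$\bar V_0=O(c).\tag{11}$$

**Whitening.** Let $\Psi=\pi\log\det(\Lambda^2S/c)\ge0$. This is a concave function of $(\pi,\int zz^\top d\nu)$, so Step 5 does not increase its expectation.

With $S_0=\mathbb E_\omega[zz^\top]$, its derivative with respect to mass at $z$ is

$$\log\det(I+\Lambda^2S_0/c)-\operatorname{tr}(S_0S^{-1})+z^\top S^{-1}z\ \ge\ z^\top S^{-1}z,$$

because $\log(1+s)\ge s/(1+s)$. So no deletion increases $\Psi$. By concavity and (8), a deletion in Step 2 decreases $\Psi$ by at least $X$ times the deleted mass. Initially $\Psi\le n\log(1+\Lambda^4/c)\le cX$. The expected mass deleted by whitening is thus at most $c$.

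The stopping rule deletes mass at most $2X^{-2}/\alpha\le c$. Altogether,

$$\bar\pi-\bar\pi_0\ge1-O(c).\tag{12}$$

### C.3 Two Entropy Budgets

Define the nonnegative potentials

$$H=\sum_{m=0}^M\pi_m\log\frac{\pi}{\pi_m},\qquad D=\sum_{m=1}^M\pi_m\mathrm{KL}(\xi_m\|\tilde\xi_m).$$

Both are homogeneous of degree one in the measures. Initially $H\le\log(M+1)=O(\ell)$. Since initially $\xi_m\le\lambda_m/(\alpha\pi_m)$, we also have $D\le\log(M/\alpha)+1=O(\ell)$.

**Deletions.** The potential $H$ is increasing in each $\pi_m$, so deletions do not increase it.

Suppose that one iteration deletes mass $\pi'$ from component $m$. Keep the reference $\tilde\xi_m$, and drop the nonnegative relative entropy of the deleted part. The $m$-th term of $D$ then increases by at most

$$\pi'\log\frac{\pi_m}{\pi'}+(\pi_m-\pi')\log\frac{\pi_m}{\pi_m-\pi'}\le\pi'\log\frac{\mathrm e\,\pi_m}{\pi'}\le\pi'\log T+\frac{\pi_m}T.$$

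Over the whole run, the expected increase is at most $\log T+1=O(\ell)$.

**Tilts.** Let $\phi_m$ and $\phi_*$ be the means of $\phi$ under $\nu_m/\pi_m$ and $\nu/\pi$. We have $H=\pi\log\pi-\sum_m\pi_m\log\pi_m$. By (9), tilts decrease $H$ in expectation by at least

$$\frac12\sum_{m\ge1}\pi_m\mathbb E\phi_m^2-\pi\,\mathbb E\phi_*^2=hc\Big(\frac B2-\pi\sum_{j=0}^\ell\mu_jN(\mathbb E_\omega[g_jg_j^\top])\Big).$$

Condition (2) implies $\mathbb E_\omega\langle e,u-g_j\rangle^2\le2/\beta_j$ for every unit $e$. Hence $\mathbb E_\omega[g_jg_j^\top]\preceq O(3^j)I$. By Lemma 9(1), the last sum is $O(c\sum_j(9/16)^j)=O(c)$.

Since $H$ is concave, neither move increases it in expectation. Summing over iterations gives $hcT(\bar B/2-O(c))\le O(\ell)$. As $hT\ge\ell/c^2$, we obtain

$$\bar B=O(c).\tag{13}$$

To bound the effect of tilts on $D$, keep the references fixed. Identifying $\nu_m$ with its feature marginal, the $m$-th term of $D$ is

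$$\int\log\frac{d\nu_m}{d\tilde\xi_m}\,d\nu_m-\pi_m\log\pi_m.$$

By (9), tilts increase $D$ in expectation by at most $\int\mathbb E\phi^2\,d\nu\le3hcV$.

**Cuts.** Fix $v$ and $s$. Let $\rho$, $\rho_m$ and $\tilde\rho_m$ be the probabilities of the halfspace $\{\langle v,u\rangle>s\}$ under $\nu/\pi$, $\xi_m$ and $\tilde\xi_m$.

By homogeneity, the expected potential after the cut is the sum of its values on the two sides. On each side, use the normalized restriction of $\tilde\xi_m$ as the reference. This is allowed because the restriction is log-concave. By the chain rule, $H+D$ decreases in expectation by at least

$$\sum_{m\ge1}\pi_m\big(\mathrm{kl}(\rho_m\|\rho)+\mathrm{kl}(\rho_m\|\tilde\rho_m)\big),$$

where $\mathrm{kl}$ is the binary relative entropy.

We have $\mathrm{kl}(x\|x')\ge x\log(x/x')-x\ge x\vartheta-x'\mathrm e^{\vartheta}$ for every real $\vartheta$. Moreover, $\rho\le\min\{1,2/s^2\}$, so $\rho\,\mathrm e^{\theta(s)}\le\mathrm e+\sqrt2$. Taking $\vartheta=\theta(s)/2$ gives

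$$\mathrm{kl}(\rho_m\|\rho)+\mathrm{kl}(\rho_m\|\tilde\rho_m)\ge2\Big(\rho_m\log\frac{\rho_m}{\sqrt{\rho\tilde\rho_m}}-\rho_m\Big)\ge\rho_m\theta(s)-5\sqrt{\tilde\rho_m}.$$

Integrate this against $hs\,\theta(s)^{-1}ds$ and average over $v$. For the first term, we use

$$\mathbb E_v\int_0^{\sqrt X}s\rho_m\,ds=\tfrac14\mathbb E_{\xi_m}|u|_P^2.$$

For the second, (F1) gives $\int_0^\infty s\sqrt{\tilde\rho_m}\,ds=O(\mathbb E_{\tilde\xi_m}\langle v,\tilde u\rangle^2)$, and $\theta\ge1$. Thus cuts decrease $H+D$ in expectation by at least $h\big(\frac14(V-V_0)-O(Z)\big)$ per iteration.

Combining deletions, tilts and cuts yields

$$hT\Big(\tfrac14(\bar V-\bar V_0)-O(\bar Z)-O(c)\Big)\le O(\ell).$$

With (11), this becomes

$$\bar V=O(\bar Z+c).\tag{14}$$

Now apply Lemma 10 to each component, using the coupling in (F3). Hölder's inequality over components, iterations and coins gives

$$\bar Z\le2\bar G+2c+O(\bar V^{3/4}\bar B^{1/4}).$$

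Together with (13) and (14), this proves

$$\bar V=O(\bar G+c^{1/4}).\tag{15}$$

### C.4 Correlation with the Labels

Let $x=x_{kk'}$. In each iteration, put

$$e=\frac{L^{-\top}x}{\|L^{-\top}x\|},\qquad\zeta=\langle e,u\rangle.$$

Then $\zeta$ is a positive multiple of $\langle x,z\rangle$. By (3), $\operatorname{sign}(y)\zeta=|\zeta|$ almost everywhere under $\nu-\nu_0$.

Let $\sigma=(\pi-\pi_0)/\pi$. Condition (3) also gives $x^\top S_0x\ge\sigma\Lambda^{-2}$, so

$$\mathbb E_\omega[\zeta^2]=\big(e^\top LSL^\top e\big)\frac{x^\top S_0x}{x^\top Sx}\ge(1-2c)\frac{\sigma}{\sigma+c}\ge(1-3c)\sigma.$$

Write $I_s=\int|\zeta|^s\,d\nu$. By (12),

$$1-O(c)\le\bar I_2\le1+c.\tag{16}$$

For real $g$ and $\mu>0$, Young's inequality gives

$$\tfrac12(\zeta-g)^2+\tfrac\mu4g^4\ge\tfrac12\zeta^2-\tfrac34\mu^{-1/3}|\zeta|^{4/3}.$$

Substitute this into (2). We have $\sum_{j\le\ell}\beta_j\ge1-c$ and $\sum_j\beta_j16^{j/3}<4.2$. With Lemma 9(4), it follows that

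$$V-G\ge2\int\psi_0\,d\nu\ge(1-c)I_2-7c^{-1/3}I_{4/3}-4c\pi.$$

Suppose that $\bar I_{4/3}\le c^{4/3}$. Then $\bar V-\bar G\ge1-O(c)$ by (16). Since $\bar V\le1+c$, this forces $\bar G=O(c)$ and $\bar V\ge1-O(c)$. For a sufficiently small absolute constant $c$, this contradicts (15).

Hence $\bar I_{4/3}>c^{4/3}$. Hölder's inequality gives $\bar I_{4/3}\le\bar I_1^{2/3}\bar I_2^{1/3}$, and so $\bar I_1\ge c^2/2$.

Next, $\pi\|\chi\|\ge\int\operatorname{sign}(y)\zeta\,d\nu\ge I_1-2\int|\zeta|\,d\nu_0$. By Cauchy–Schwarz,

$$\overline{\pi\|\chi\|}\ge\bar I_1-2\sqrt{\bar\pi_0\bar I_2}\ge\frac{c^2}2-2\sqrt{2c^5}\ge\frac{c^2}4.$$

Finally, $\mathcal Q[yf^t]=\alpha\pi\langle\hat e,\chi\rangle/(U\sqrt X)$ and $\langle\hat e,\chi\rangle\ge\|\chi\|-2c^3$. Therefore

$$\mathbb E\max_t\mathcal Q[yf^t]\ge\frac{c^2}{5UX^{3/2}}=4\gamma.$$

The maximum is at most one, so it is at least $3\gamma$ with probability at least $\gamma$. ∎

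## Appendix D. Proof of Theorem 5

We may assume $\delta\le1/2$, since the error bound is trivial otherwise.

**Accurate answers.** First assume that all answers are accurate and independent of future coins. An update preserves $\sum_kp_k=1$ and multiplies $p_b(a)$ by $1+\frac\gamma2f(a)y(a,b)$. It is made only when $\mathcal Q[yf]\ge\gamma$.

Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, each update decreases $\mathcal Q[-\log p_b(a)]$ by at least $\gamma^2/4$. This quantity starts at $\log K$ and is nonnegative. Hence there are at most $4\log K/\gamma^2$ updates.

Call a round *unfinished* if

$$\mathcal Q[1-p_b(a)]>c^{-5}(\delta+\mathrm{opt})+\epsilon.$$

We have $\sum_{k<k'}|y_{kk'}|=1-p_b(a)\le1$. The pairs that violate the first hypothesis of Lemma 4 contribute at most $\epsilon$ to $\mathcal Q[1-p_b(a)]$. Those that violate the second contribute at most $c^{-5}(\delta+\mathrm{opt})$. So in an unfinished round, some pair satisfies both hypotheses, and an update occurs with conditional probability at least $\gamma$.

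The expected number of unfinished rounds is therefore at most $4\log K/\gamma^3$. By Markov's inequality, the probability that all rounds are unfinished is at most $\epsilon$.

A mistake $\hat b(a)\ne b$ implies $p_b(a)\le1/2$, and $\mathcal D\le2\mathcal Q$. Thus, with probability at least $1-\epsilon$,

$$\mathrm{err}(\hat b)\le4\,\mathcal Q[1-p_b(a)]\le4\big(c^{-5}(\delta+\mathrm{opt})+\epsilon+2\tau\big).$$

By Appendix B.3, the number of queries is bounded by some $Q_{\max}=\mathrm{poly}(X)$. Every query, and the output, can be evaluated by replaying polynomially many steps. We abort any run that exceeds these budgets.

**Finite samples.** We count transcripts, as in Dwork et al. (2015). Fix the server's coins. Each query is determined by the earlier answers, and each answer takes at most $5/\tau$ values. So at most $Q_{\max}(5/\tau)^{Q_{\max}}$ different queries can arise, whatever the adversary does.

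For each of them, Hoeffding's inequality shows that the average over the regular samples is within $\tau/2$ of the expectation under $\mathcal D$, except with probability $2\exp(-RJ\tau^2/8)$. The poisoned samples contribute equally to the pooled average and to $\mathcal Q$. Hence, if $RJ\ge X^C$ with $C$ large enough, all answers are accurate with probability at least $1-\epsilon$.

Consider an ideal run in which each inaccurate answer is replaced by the rounded value of $\mathcal Q[\varphi]$. Given the datasets, its answers are accurate and independent of future coins, so the first part applies to it. The real and ideal runs coincide with probability at least $1-\epsilon$. ∎

## Appendix E. Proof of Theorem 6

Let $\delta W$ workers hold only the sample $(1,1)$, and let another $\delta W$ hold only $(1,2)$. Let the rest hold only $(-1,1)$. In one instance the first group has had its labels flipped, and in the other the second group has. Both instances satisfy Assumptions 1 and 2 with $M=\Lambda=2$ and $\mathrm{opt}=0$.

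The algorithm sees the same data in both instances, but the correct labels at $a=1$ differ. In one of them, it therefore errs at $a=1$ with probability at least $1/2$. This point has mass $\delta/(1-\delta)$ under $\mathcal D$. ∎

## References

- R. Adhikari and S. Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662, 2026.
- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.
- P. Awasthi, M.-F. Balcan, and P. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 2017.
- P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.
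- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- I. Diakonikolas, D. Kane, V. Kontonis, S. Liu, and N. Zarifis. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. arXiv:2404.00529, 2024.
- I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.
- I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.
- I. Diakonikolas, D. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
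- L. Dümbgen, R. Samworth, and D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Annals of Statistics*, 2011.
- J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 2004.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.
- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- A. Kalai and V. Kanade. Potential-based agnostic boosting. *NeurIPS*, 2009.
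- S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.
- P. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.
- B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- J. Peng, W. Li, S. Vlaski, and Q. Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data. arXiv:2404.13647, 2024.
- J. Peng, W. Li, S. Vlaski, and Q. Ling. Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning. arXiv:2601.02682, 2026.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
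- J. Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. arXiv:2410.01186, 2024.
- V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.
- K. Talwar. On the error resistance of hinge-loss minimization. *NeurIPS*, 2020.
- Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.
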